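# Flows on Few Paths: Shorter Proofs

Claude

*Autonomous unpublished manuscript*

Martens and Skutella proved two main results on routing flow along few paths with small congestion. We give shorter, self-contained proofs of both. The first concerns algorithms that obtain an unsplittable flow by selecting paths from an optimal fractional routing. In the worst case over that routing, their performance ratio on graphs with $m$ edges is $\Omega(\log m/\log\log m)$. For randomized rounding, this persists when the routing must use as few paths as possible. We obtain both statements from one construction, without linear programming or perturbation, and thereby extend the second to all path-selecting algorithms. The other main result reduces the $k$-splittable flow problem with path capacities to the unsplittable flow problem, losing a factor 2 in congestion. Its two variants were originally treated by separate packing arguments. We derive both from one short greedy lemma.

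**Keywords:** unsplittable flow; $k$-splittable flow; congestion; randomized rounding; path decomposition

## 1. INTRODUCTION

### 1.1. Problem Definition

In the *unsplittable flow problem* (UFP), several commodities share a capacitated network, and each must send its whole demand along a single path. We want to minimize the *congestion*, the largest factor by which an edge is overloaded. A *path-selecting algorithm* first computes an optimal routing in which demands may be split, and then keeps one of its paths for each commodity. *Randomized rounding* is the best-known example. It keeps each path with probability proportional to its flow value.

In the *$k$-splittable flow problem* ($k$-SFP) *with path capacities*, every commodity owns some containers of given sizes. Its demand is distributed over these containers, and each container travels along one path. With *weight capacities*, a container takes up as much edge capacity as it carries flow. With *size capacities*, a nonempty container takes up its full size.

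Throughout, $m$ is the number of edges.

### 1.2. Related Results from the Literature

Randomized rounding is due to Raghavan and Thompson [8, 9]. Its performance ratio is $O(\log m/\log\log m)$ under the *balance condition*, which says that no demand exceeds any edge capacity. Leighton, Rao, and Srinivasan [5] gave a matching lower bound for undirected graphs and an integrality gap of the same order for directed graphs.

Martens and Skutella [7, Theorem 1 and its proof] established the lower bound for all path-selecting algorithms on a chain of pairs of parallel edges; see also [6]. Their chain has a bottleneck for every possible selection. For randomized rounding, they also showed that starting with a minimum number of paths does not help [7, Corollary 1]. To do so, they set up a linear program, prove that certain columns are independent, perturb the program to remove degeneracy, and pass to a nearby basic solution. That solution has additional paths of tiny flow value, so the argument does not apply to arbitrary selection rules.

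On such a chain, decomposing a flow into few paths amounts to writing given numbers as subset sums of few numbers. This is the generating set problem of Collins et al. [2]. Grigorjew et al. [4] use the connection in a hardness proof.

Baier, Köhler, and Skutella [1] introduced the $k$-SFP without path capacities and showed that cutting each demand into equal pieces costs at most a factor 2. Martens and Skutella [7, Theorems 2 and 3] extended this to both models with path capacities. They fix the loading of the containers in advance and pack the resulting pieces into the containers of an optimal solution. For weight capacities, they use a crossing property of two sorted sequences and a division of the indices into three classes [7, Lemmas 2 and 3]. For size capacities, they use a top-down loading rule and an invariant on tail sums [7, Lemma 4]. We know of no later simplification of these proofs.

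### 1.3. Contribution of this Article

Section 3 proves the lower bound directly in its strongest form. We keep the chain of [7] and its idea of a bottleneck for every selection. That step was already short, and the saving lies in what follows it. We choose the path values first, linearly independent over $\mathbb{Q}$ (a standard way of making data generic), and arrange that each of them is a capacity minus a demand. A dimension count then shows that the number of paths is minimum. This replaces the linear program, the independence lemma, the perturbation, and the limiting argument. As no additional paths arise, the conclusion holds for every selection rule.

Section 4 proves both reductions together. The overall strategy and the loading for weight capacities are those of [7]. For size capacities, we simply use the smallest containers that hold the demand. The three packing lemmas of [7] are replaced by one, whose proof is a single averaging step in the spirit of Graham's list scheduling [3].

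None of the cited results is used in our proofs.

## 2. PROBLEM DEFINITION AND NOTATION

We are given a directed or undirected graph with edge capacities $c(e)>0$, and commodities $i=1,\dots,K$ with source $s_i$, sink $t_i$, and demand $d_i>0$. All paths are simple.

A *fractional routing* distributes each $d_i$ over $s_i$-$t_i$-paths. As in [7], its *number of paths* is the number of pairs (commodity, path) with positive flow value. It is *unsplit* if every commodity uses one path. Its *congestion* is the least $\alpha\ge1$ such that every edge $e$ carries at most $\alpha c(e)$. Also as in [7], the performance ratio of a path-selecting algorithm refers to the worst optimal fractional routing from which it may start, and the output is compared with an optimal unsplit routing.

In the $k$-SFP with path capacities, commodity $i$ also has containers of sizes $0<t^i_1\le\dots\le t^i_{k_i}$, whose sum is at least $d_i$. (Demands and containers of size zero can be deleted.) A *solution* gives each container an $s_i$-$t_i$-path and a flow value $f^i_j\in[0,t^i_j]$ such that $\sum_j f^i_j=d_i$. A container is *used* if $f^i_j>0$. Its *charge* is then $f^i_j$ for weight capacities and $t^i_j$ for size capacities. The congestion of the solution is the least $\alpha\ge1$ such that, for every edge $e$, the used containers crossing $e$ have total charge at most $\alpha c(e)$.

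## 3. A LOWER BOUND FOR PATH SELECTION

**Theorem 1.** *For every $K\ge3$ there is an instance of the UFP with $K$ commodities that satisfies the balance condition and has an optimal fractional routing $F$ with the following properties.*

*(a) Every unsplit routing that uses only paths of $F$ has at least $K-3$ times the congestion of an optimal unsplit routing.*

*(b) No optimal fractional routing has fewer paths than $F$.*

*The graph is a chain of $\binom{K^2}{K+1}$ pairs of parallel edges from a common source to a common sink. It may be taken directed or undirected.*

**Proof.** Partition a set $X$ of $K^2$ elements into blocks $X_1,\dots,X_K$ of size $K$. Choose numbers $x_p\in(K,K+1)$, for $p\in X$, that are linearly independent over $\mathbb{Q}$. This is possible because finitely many reals have a countable rational span. Write $x(S)=\sum_{p\in S}x_p$. Commodity $i$ gets demand $d_i=x(X_i)$, so the total demand is $D=x(X)\ge K^3$.

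For every $(K+1)$-element set $S\subseteq X$, the chain has one *link*, consisting of an upper edge of capacity $x(S)$ and a lower edge of capacity $x(X\setminus S)$. Each demand is a sum of $K$ of the numbers $x_p$, so it is at most $K(K+1)$. Each capacity is a sum of at least $K+1$ of them, so it is at least $K(K+1)$. Thus the balance condition holds.

Let $P_p$ be the path that takes the upper edge of link $S$ exactly when $p\in S$. For each $p\in X_i$, the routing $F$ sends $x_p$ units of commodity $i$ along $P_p$. It has $K^2$ paths and fills every edge exactly to capacity, so it is optimal.

(a) Let $u\le(K+1)^2$ be the largest capacity of an upper edge. Any $K$ or fewer of the paths $P_p$ share an upper edge, so an unsplit routing on these paths has congestion at least $D/u$. Sending all commodities along the lower edges gives congestion $D/(D-u)$. The quotient is
$$\frac Du-1\;\ge\;\frac{K^3}{(K+1)^2}-1\;\ge\;K-3.$$

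(b) Every link is a cut of capacity $D$, so every optimal fractional routing fills all edges to capacity. Hence each capacity and each demand is a sum of some of its path values. Given $p\in X$, take a block $X_i$ not containing $p$. Then
$$x_p=x(X_i\cup\{p\})-d_i \tag{1}$$
is a capacity minus a demand. The rational span of the path values therefore contains all $K^2$ independent numbers $x_p$, and so there are at least $K^2$ paths. ∎

Here $m\le 2K^{2K+2}$. Thus $\log m=O(K\log K)$, which gives $K=\Omega(\log m/\log\log m)$. We obtain the following statement, which contains Theorem 1 and Corollary 1 of [7].

**Corollary 1.** *In the worst case over its initial optimal fractional routing, every path-selecting algorithm has performance ratio $\Omega(\log m/\log\log m)$. This holds for directed and for undirected graphs, under the balance condition, with a single source and sink, and even if the initial routing must have a minimum number of paths.*

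We add two remarks, neither of which is needed for the corollary.

First, irrational numbers can be avoided. Independence was used only for (b). If (b) fails for some $x\in(K,K+1)^X$, then (1) gives $x=Ay$ for a real vector $y$ and a matrix $A$ with $K^2$ rows, $K^2-1$ columns, and entries in $\{-1,0,1\}$. There are finitely many such matrices, and their images are proper subspaces. The open cube $(K,K+1)^X$ contains a rational point outside all of them. Clearing denominators gives Theorem 1 with integer demands and capacities.

Second, (1) shows for every choice of $x$ that the demands and edge flows determine the values on the paths of $F$. So $F$ is always a basic solution of the path formulation, which is the property that [7, Lemma 1] establishes for the original routing. In particular, taking all $x_p$ equal and rescaling gives (a) for a basic solution of an instance with unit demands.

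## 4. THE k-SPLITTABLE FLOW PROBLEM WITH WEIGHT OR SIZE CAPACITIES

We turn an instance $\Pi_k$ of the $k$-SFP with path capacities into an instance $\Pi_u$ of the UFP on the same network. Each commodity is treated separately, so we drop the index $i$. Put $a_j=\min\{t_j,\lambda\}$ for $j=1,\dots,k$, where the level $\lambda>0$ is chosen as follows.

- For weight capacities, choose $\lambda$ such that $a_1+\dots+a_k=d$. It exists by continuity.
- For size capacities, let $\lambda=t_k$, so that $a_j=t_j$ for all $j$.

Let $r$ be the index with
$$a_1+\dots+a_{r-1}<d\le a_1+\dots+a_r. \tag{2}$$
For weight capacities, $r=k$. In $\Pi_u$, the commodity is replaced by $r$ commodities with the same terminals and demands $a_1,\dots,a_r$.

The following lemma handles both models.

**Lemma 1.** *Let $0<t_1\le\dots\le t_k$, let $\lambda>0$, and let $a_j=\min\{t_j,\lambda\}$. For each $j$ in a set $\mathcal O\subseteq\{1,\dots,k\}$, let there be a bin $j$ of capacity $2b_j$, where $0\le b_j\le t_j$. If $1\le r\le k$ and*
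$$a_1+\dots+a_{r-1}<\sum_{j\in\mathcal O}(2b_j-a_j), \tag{3}$$
*then items of sizes $a_1,\dots,a_r$ can be packed into the bins.*

**Proof.** Insert the items in the order $h=1,\dots,r$. Item $h$ goes into bin $h$ if that bin exists and has room for it, and otherwise into any bin with room for it.

When the turn of item $h$ comes, the total free space exceeds $\sum_{j\in\mathcal O}a_j$ by (3). So some bin $j$ has free space greater than $a_j$, and it suffices to show $a_j\ge a_h$. This is clear if $j\ge h$. If $j<h$, then bin $j$ also had room for item $j$ at that item's turn, and therefore contains it. Hence $2a_j<2b_j\le2t_j$, which forces $a_j=\lambda\ge a_h$. ∎

We can now prove Theorems 2 and 3 of [7].

**Theorem 2.** *Consider congestion minimization for the $k$-SFP with path capacities, with either weight or size capacities. Every $\rho$-approximate unsplit routing for $\Pi_u$ yields a $2\rho$-approximate solution to $\Pi_k$.*

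**Proof.** Take an unsplit routing for $\Pi_u$. For each original commodity, send container $j\le r$ along the path of the demand $a_j$. Load it with $a_j$ if $j<r$, and put the remainder of $d$ into container $r$. By (2), this is a solution to $\Pi_k$. In both models, container $j\le r$ has charge exactly $a_j$, so the congestion is unchanged.

It remains to show that a solution to $\Pi_k$ of congestion $\alpha$ gives an unsplit routing for $\Pi_u$ of congestion at most $2\alpha$. Fix a commodity. Let $\mathcal O$ be the set of its containers used in that solution, and let $b_j\le t_j$ be their charges. Then
$$\sum_{j\in\mathcal O}(2b_j-a_j)\ge d.$$
Indeed, for weight capacities $\sum_{\mathcal O}b_j=d\ge\sum_{\mathcal O}a_j$, and for size capacities the left-hand side equals $\sum_{\mathcal O}t_j\ge d$.

Together with (2), this gives (3). Pack $a_1,\dots,a_r$ by Lemma 1, and route the items in bin $j$ along the path of container $j$. They total at most twice its charge. When this has been done for all commodities, every edge $e$ carries at most $2\alpha c(e)$. ∎

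The reduction takes polynomial time, even if the containers are given as distinct sizes with multiplicities in binary. The function $\lambda\mapsto\sum_j\min\{t_j,\lambda\}$ is piecewise linear with breakpoints at these sizes, so one scan and one division find $\lambda$. The index $r$ is found in the same way. For each commodity, $\Pi_u$ has at most one demand value per distinct size. As in [7], under this compact encoding the UFP algorithm must accept demands with multiplicities.

The simpler loading also costs nothing with regard to the balance condition. For weight capacities, $\Pi_u$ is the instance of [7]. For size capacities, (2) shows that every loading uses a container of size at least $t_r$, which is our largest demand for that commodity. So $\Pi_u$ satisfies the balance condition whenever the instance of [7] does.

## CONCLUSION

The lower bound of [7], including its version for a minimum number of paths, follows from one construction and the identity (1). Both factor-2 reductions follow from Lemma 1. We have not treated the closing remark of [7, Section 5], that for size capacities the factor 2 disappears when each container size of a commodity divides its larger ones. That remark relies on the finer loading rule used there.
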